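\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\LMO}{\mathrm{LMO}}

\title{One Gradient per Sample Costs $\tilde\Theta(\epsilon^{-7/3})$ and Two Cost $\tilde\Theta(\epsilon^{-2})$:\\
Smooth Star-Convex Optimization with Smooth Noise,\\ Uniformly over All Norms}
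\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimizers built on a linear minimization oracle (LMO), such as Muon, are defined for every norm and make no use of an inner product. On smooth star-convex problems, momentum variance reduction (MVR) lowers their known complexity from $\tO(\epsilon^{-3})$ to $\tO(\epsilon^{-2})$. It does so by adding both an assumption, that the noise varies smoothly, and a second gradient evaluation on each sample. In this work, we determine what the second evaluation is worth. We measure the noise and its Hessian variance by minibatch errors in the dual norm, and ask for guarantees that are the same in all norms and dimensions. For methods that stay in a given ball containing a solution, the minimax complexity is then $\tilde\Theta(\epsilon^{-7/3})$ with one gradient per sample and $\tilde\Theta(\epsilon^{-2})$ with two. The first bound is attained by a Muon-type method whose momentum is refreshed rarely, from large batches. The matching lower bound covers randomized algorithms, and it holds already for convex losses with additive noise of unknown distribution, where Muon-MVR needs only $\tO(\epsilon^{-2})$ gradients. The hard instances use the $\ell_1$ norm in exponential dimension; we do not claim a separation for the spectral norm. Finally, we show that for Gaussian noise one gradient per sample gives $\tO(\epsilon^{-2})$ in every norm.
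\end{abstract}

\section{INTRODUCTION}

Muon \citep{jordan2024muon}, Scion \citep{pethick2025training} and Gluon \citep{riabinin2025gluon} update the parameters by applying the linear minimization oracle (LMO) of a norm ball to a momentum vector. The norm is a design choice, and much of the theory is stated for a general norm. Following this literature, we use the name Muon for the general method. In the star-convex case, Muon converges at the rate $\tO(N^{-1/3})$ after $N$ stochastic gradients \citep{kovalev2025understanding}. \citet{qian2025muon} improved this to $\tO(N^{-1/2})$ with the momentum variance reduction (MVR) of \citet{cutkosky2019momentum}.

This comparison changes two things at once. MVR assumes that the noise depends smoothly on the point, and it evaluates each sample at two points. The second evaluation is the only algorithmic difference, and a comparison of upper bounds cannot show that it is needed. In Euclidean convex optimization it is not, since SGD already has the rate $N^{-1/2}$. Our goal is to find the best rate in a general norm with and without the second evaluation, under the same assumptions.

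We study the problem
\begin{equation}\label{p}
\min_{X\in\cS}\ f(X),\qquad f(X):=\E_{\xi\sim\cD}[f_\xi(X)],
\end{equation}
on a finite-dimensional space $\cS$ with an arbitrary norm $\|\cdot\|$. Gradients are linear functionals on $\cS$ and are measured in the dual norm $\|\cdot\|_\star$.

\paragraph{Related Work}
With weight decay, Muon is a stochastic Frank--Wolfe method. With one gradient per sample, the known complexity of such methods is $\tO(\epsilon^{-3})$, obtained by minibatching \citep{hazan2016variance} or by momentum \citep{mokhtari2020stochastic,kovalev2025understanding}. Extrapolation gives $\tO(\epsilon^{-5/2})$ under second-order smoothness \citep{kovalev2025noneuclidean}. Differences of gradients on a common sample give $\tO(\epsilon^{-2})$ \citep{yurtsever2019conditional,zhang2020one,kovalev2025noneuclidean,qian2025muon}.

If the algorithm is given an inner product in which the noise and the domain are both small, then $\epsilon^{-2}$ is attainable without reusing samples \citep{lan2012optimal,lan2016conditional}. Adaptive methods can learn such an inner product within special families of preconditioners \citep{xie2025tale}. MVR never sees an inner product, so its guarantee holds for the best one automatically. Our lower bound shows that, in a general norm, no method with one gradient per sample has this property.

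\citet{arjevani2023lower} introduced the oracle model with several queries per sample. Their non-convex lower bounds separate two noise assumptions and are the same for every number of queries. \citet{zhang2026tight} and \citet{hubler2026free} give dimension-dependent non-convex lower bounds for the spectral norm. We know of no earlier separation between one and two gradients per sample for smooth convex losses.

Several of our tools are borrowed. The potential in Section~\ref{sec:rr} comes from the analysis of follow-the-perturbed-leader \citep{kalai2005efficient,rakhlin2012relax}. Blending the current gradient into the momentum before the LMO is done in Lion \citep{chen2023symbolic}, and large batches at random times are used in PAGE \citep{li2021page}. The nested estimator in Section~\ref{sec:two} follows \citet{zhou2018stochastic} and \citet{asi2021private}. Our hard function is a smoothed maximum of affine functions with decreasing offsets \citep{nemirovski1983problem,guzman2015lower}. Making a problem react to the samples that an algorithm has used is an idea from adaptive data analysis \citep{hardt2014preventing} and from overfitting constructions in convex learning \citep{feldman2016generalization,amir2021sgd}.

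\paragraph{Contributions}
Under Assumptions~\ref{as:f}--\ref{as:delta} below, we prove the following.\\
i), We give an LMO method that evaluates each sample once and has complexity $\tO(\epsilon^{-7/3})$ in every norm, with absolute constants. Thus the assumptions of MVR alone improve the rate from $N^{-1/3}$ to $N^{-3/7}$.\\
ii), We show that $7/3$ is the optimal exponent among guarantees that hold in all norms. The lower bound applies to every randomized algorithm that evaluates each sample once and keeps its queries in a ball of polynomial radius. It uses convex losses and additive noise, in the $\ell_1$ norm of exponential dimension.\\
iii), On these instances Muon-MVR has complexity $\tO(\epsilon^{-2})$, so it is polynomially faster than every such algorithm. A nested variant attains this optimal complexity on the whole class.\\
iv), For Gaussian noise, the method in i) has complexity $\tO(\epsilon^{-2})$ in every norm. Hence the separation requires non-Gaussian noise.

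\section{THE STAR-CONVEX CASE IN A GENERAL NORM}\label{sec:setting}

Fix $L,D,\sigma>0$ and $\delta\ge0$. Let $\cB:=\{X:\|X\|\le D\}$, and let $\LMO(M)$ be a measurable choice of a minimizer of $\langle M,Z\rangle$ over $Z\in\cB$.

\begin{assumption}[Smoothness and star-convexity]\label{as:f}
The function $f$ has a global minimizer $X^*\in\cB$, with value $f^*$. For all $X,Y\in\cS$,
\[
\|\nabla f(X)-\nabla f(Y)\|_\star\le L\|X-Y\|,\qquad f(X)-f^*\le\langle\nabla f(X),X-X^*\rangle .
\]
\end{assumption}

{\bf Minibatch noise.} Write $\Delta_\xi(X):=\nabla f_\xi(X)-\nabla f(X)$. For independent samples $\xi_1,\dots,\xi_b\sim\cD$, write $\bar\Delta_b(X):=\frac1b\sum_{i=1}^b\Delta_{\xi_i}(X)$.

\begin{assumption}[Noise level]\label{as:sigma}
For all $X\in\cS$ and $b\ge1$, we have $\E[\Delta_\xi(X)]=0$ and $\E\|\bar\Delta_b(X)\|_\star\le\sigma/\sqrt b$.
\end{assumption}

\begin{assumption}[Hessian variance]\label{as:delta}
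For all $X,Y\in\cS$ and $b\ge1$, with the same samples at both points, $\E\|\bar\Delta_b(X)-\bar\Delta_b(Y)\|_\star\le\delta\|X-Y\|/\sqrt b$.
\end{assumption}

These assumptions are weaker than the Euclidean ones of \citet{qian2025muon}. Indeed, suppose that some Euclidean norm satisfies
\begin{equation}\label{eq:euclid}
\|\cdot\|_\star\le\rho\|\cdot\|_2,\qquad \E\|\Delta_\xi(X)\|_2^2\le\sigma_2^2,\qquad \E\|\Delta_\xi(X)-\Delta_\xi(Y)\|_2^2\le\delta_2^2\|X-Y\|^2 .
\end{equation}
Then, for unbiased gradients, Assumptions~\ref{as:sigma} and~\ref{as:delta} hold with $\sigma=\rho\sigma_2$ and $\delta=\rho\delta_2$. The hypotheses of their star-convex theorem imply \eqref{eq:euclid} with $\delta_2=L$. We call the noise \emph{additive} if $\Delta_\xi(X)$ does not depend on $X$. In that case one can take $\delta=0$.

{\bf Algorithms and complexity.} An algorithm knows the norm and $L,D,\sigma,\delta,\epsilon$. It may be randomized and may do unlimited computation, but it learns about $f$ and $\cD$ only through stochastic gradients. A \emph{one-gradient} algorithm receives $\nabla f_\xi(X)$ with a fresh $\xi$ at each query $X$. A \emph{two-gradient} algorithm may also evaluate a fresh $\xi$ at a pair of points.

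Let $N_1(\epsilon)$ be the infimum of the numbers $N$ with the following property. For every finite-dimensional normed space there is a one-gradient algorithm, with queries and output $\hat X$ in $\cB$, that on every instance satisfying Assumptions~\ref{as:f}--\ref{as:delta} uses at most $N$ gradients in expectation and achieves $\E[f(\hat X)-f^*]\le\epsilon$. Define $N_2(\epsilon)$ in the same way for two-gradient algorithms. Throughout, we use
\[
T:=\frac{LD^2}{\epsilon},\qquad S:=\frac{\sigma^2D^2}{\epsilon^2},\qquad P:=1+\frac{2\delta D}{\sigma},
\]
and a tilde hides logarithms of $T$ and $S$ only.

\begin{theorem}\label{th:main}
If $S\ge1$ and $T\ge P$, then
\[
N_1(\epsilon)=\tO\big(T+S\,T^{1/3}P^{2/3}\big),\qquad N_2(\epsilon)=\tO\big(T+SP\big).
\]
There is an absolute constant $C$ such that, if $S\ge\max\{C,T^{2/3}\}$ and $T\ge C\ln^2S$, then for every $\delta\ge0$,
\[
N_1(\epsilon)=\tilde\Omega\big(S\,T^{1/3}\big),\qquad N_2(\epsilon)=\Omega(S).
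\]
In particular, for fixed $L,D,\sigma,\delta$ and $\epsilon\to0$, we have $N_1(\epsilon)=\tilde\Theta(\epsilon^{-7/3})$ and $N_2(\epsilon)=\tilde\Theta(\epsilon^{-2})$.
\end{theorem}

Theorem~\ref{th:main} is the combination of Corollaries~\ref{co:rr} and~\ref{co:two} with Theorem~\ref{th:lower}. The condition $S\ge T^{2/3}$ says that the noise term $ST^{1/3}$ dominates $T$. When the lower bounds apply and $\delta D=\cO(\sigma)$, they match the upper bounds in $L$, $D$ and $\sigma$ as well, up to logarithms.

\section{MUON WITH RARE REFRESHES}\label{sec:rr}

In this section, we give the one-gradient method, which we call Muon-RR. Every step uses a small batch, which enters the LMO once and is then discarded. The momentum receives only large batches, at rare random times. In conditional expectation, it follows the usual moving average $(1-\beta)M^k+\beta\nabla f(X^k)$.

\begin{algorithm}[ht]
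\caption{Muon-RR}\label{alg:rr}
\begin{algorithmic}[1]
\State \textbf{Input:} $X^0=0$, $M^0=0$, weights $0<\beta\le\alpha\le1$, batch sizes $b$ and $B$
\For{$k=0,1,\dots,K-1$}
\State Let $g^k$ be the average of $b$ fresh stochastic gradients at $X^k$
\State $Z^k=\LMO\big((1-\beta)M^k+\alpha g^k\big)$
\State $X^{k+1}=(1-\beta)X^k+\beta Z^k$
\State With probability $\beta/\alpha$, let $G^k$ be the average of $B$ fresh stochastic gradients at $X^k$; otherwise let $G^k=0$
\State $M^{k+1}=(1-\beta)M^k+\alpha G^k$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:rr}
Let Assumptions~\ref{as:f}--\ref{as:delta} hold. Algorithm~\ref{alg:rr} uses $K(b+B\beta/\alpha)$ gradients in expectation.

1. In every norm,
\[
\E[f(X^K)-f^*]\le(1-\beta)^K\frac{LD^2}{2}+2\beta LD^2+\frac{\alpha D(\sigma+2\delta D)}{\sqrt b}+\frac{\sigma D}{\sqrt B}.
\]

2. If $\Delta_\xi(X)$ is Gaussian for every $X$, then the last term can be replaced by $\sigma D\sqrt b/(2B)$.
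\end{theorem}

The usual analysis requires the argument of the LMO to be close to $\nabla f(X^k)$. Here it need not be, because the momentum averages over $1/\beta$ steps. Instead, we show that the error of each step is paid for by the decrease that a refresh would cause in the potential $D\,\E\|M+\alpha\bar\Delta_b(X)\|_\star+\langle M,X^*\rangle$. Assumption~\ref{as:delta} is used only to show that this potential changes slowly with $X$.

\subsection{Choices of Parameters for Muon-RR}

The cost of Algorithm~\ref{alg:rr} has two parts. The small batches cost about $T\alpha^2P^2S$, and the refreshes cost about $S/\alpha$. Balancing them gives the exponent $7/3$.

\begin{corollary}\label{co:rr}
Let Assumptions~\ref{as:f}--\ref{as:delta} hold, with $S\ge1$ and $T\ge P$. With $K=\lceil\beta^{-1}\ln(2T)\rceil$, each of the following choices gives $\E[f(X^K)-f^*]\le\epsilon$.

1. Take $\beta=1/(8T)$, $\alpha=(TP^2)^{-1/3}$, $b=\lceil16\alpha^2P^2S\rceil$ and $B=\lceil16S\rceil$. The expected number of gradients is $\cO\big((T+ST^{1/3}P^{2/3})\ln(2T)\big)$.

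2. For Gaussian noise, take $\alpha=1/(4P\sqrt S)$, $\beta=\min\{\alpha,1/(8T)\}$, $b=1$ and $B=\lceil2\sqrt S\rceil$. The expected number of gradients is $\cO\big((T+SP)\ln(2T)\big)$.
\end{corollary}

\section{MUON WITH TWO GRADIENTS PER SAMPLE}\label{sec:two}

In this section, we check that two gradients per sample give the rate $N^{-1/2}$ under the same assumptions. The methods are known, and the point is that no Euclidean structure is needed. Both start from $X^0=0$ and iterate
\begin{equation}\label{eq:step}
X^{k+1}=(1-\beta)X^k+\beta\,\LMO(M^k),\qquad\beta\in(0,1).
\end{equation}

The first is Muon-MVR of \citet{qian2025muon}, with the momentum parameter equal to $\beta$. It sets $M^0=\nabla f_{\xi^0}(X^0)$ and
\begin{equation}\label{eq:mvr}
M^{k+1}=(1-\beta)\big(M^k-\nabla f_{\xi^{k+1}}(X^k)\big)+\nabla f_{\xi^{k+1}}(X^{k+1}).
\end{equation}

The second is a nested estimator with period $2^J$ and batch size $B$. If $2^J$ divides $k$, then $M^k$ is the average of $B$ fresh stochastic gradients at $X^k$. Otherwise, let $2^i$ be the largest power of two dividing $k$, draw $B_i:=\lceil3^{i-J}B\rceil$ fresh samples, and set
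\begin{equation}\label{eq:nested}
M^k=M^{k-2^i}+\frac1{B_i}\sum_{l=1}^{B_i}\big(\nabla f_{\xi_l}(X^k)-\nabla f_{\xi_l}(X^{k-2^i})\big).
\end{equation}

\begin{theorem}\label{th:two}
Let Assumptions~\ref{as:f}--\ref{as:delta} hold.

1. If the noise is additive, then Muon-MVR satisfies
\[
\E[f(X^K)-f^*]\le(1-\beta)^K\frac{LD^2}2+2\beta LD^2+2\sqrt\beta\,\sigma D+2K\beta(1-\beta)^{K-1}\sigma D .
\]

2. For any noise satisfying these assumptions, the nested estimator uses at most $\lceil K/2^J\rceil(3B+2^{J+1})$ gradients and satisfies
\[
\E[f(X^K)-f^*]\le(1-\beta)^K\frac{LD^2}2+2\beta LD^2+\frac{2D(\sigma+13\cdot2^J\beta\delta D)}{\sqrt B}.
\]
\end{theorem}

\begin{corollary}\label{co:two}
Let $S\ge1$ and $T\ge P$. Muon-MVR reaches precision $\epsilon$ with $\tO(T+S)$ gradients when the noise is additive, and $N_2(\epsilon)=\tO(T+SP)$. For every $\delta\ge0$, we have $N_2(\epsilon)=\Omega(S)$ whenever $T\ge16$.
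\end{corollary}

\section{LOWER BOUND FOR ONE GRADIENT PER SAMPLE}\label{sec:lower}

In this section, we show that the exponent of Muon-RR cannot be improved. The algorithm may query a ball $\Lambda$ times larger than $\cB$.

\begin{theorem}\label{th:lower}
There are absolute constants $c,C>0$ with the following property. Let $\Lambda\ge1$, $S\ge C$ and $T\ge C\ln^2(\Lambda S)$. Equip $\R^d$ with the $\ell_1$ norm, for a suitable $d\le\exp(\mathrm{poly}(S,\ln\Lambda))$. Consider the instances satisfying Assumptions~\ref{as:f} and~\ref{as:sigma} in which the noise is additive and every $f_\xi$ is convex and $L$-smooth. Suppose that a one-gradient algorithm, whose queries and output have norm at most $\Lambda D$, achieves $\E[f(\hat X)-f^*]\le\epsilon$ on all of them. Then on one of them its expected number of gradients is at least
\[
c\,S\,\min\left\{\frac{T^{1/3}}{\ln^{2/3}(\Lambda S)},\ \sqrt S\right\}.
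\]
This remains true if we keep only the instances that satisfy \eqref{eq:euclid}, with $\rho\sigma_2\le\sigma$ and $\delta_2=0$, for some Euclidean norm that depends on the instance.
\end{theorem}

{\bf Idea of the construction.} Every coordinate has a hidden level in $\{0,\dots,R\}$, and each level is far rarer than the one below. The solution is a coordinate of level $R$. At stage $j$ the gradient marks the coordinates of level at least $j$. The algorithm cannot find such a coordinate as long as the noise could make one of level $j-1$ look the same.

The algorithm has two ways to rule out such a look-alike cheaply. It can select coordinates whose noise is extreme on recent samples, or coordinates whose noise is used up on old samples. The noise defeats the first selection when it involves at most about $S/R^2$ samples. Any larger selection of either kind can be recognized from about $R^2$ of the samples, and the objective gives no credit for it. Smoothing these tests over $R$ stages requires $T\approx R^3$. Each stage then takes about $S$ queries, for a total of $ST^{1/3}$.

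{\bf Scope.} Theorem~\ref{th:lower} also holds for the nuclear norm, by applying the instance to the diagonal of the matrix. It concerns dimension-free guarantees, and it says nothing about the spectral norm. It is essential that the algorithm is not given the Euclidean norm in \eqref{eq:euclid}. We do not know whether the factor $P^{2/3}$ in Theorem~\ref{th:main} is optimal for large $\delta$.

\end{document}
```

The reference list above is cut off and the proofs are missing. To complete the paper, replace everything from the line `\bibitem[Kovalev(2025)]{kovalev2025underst}` onward with the following.

```latex
\bibitem[Kovalev(2025)]{kovalev2025understanding}
D.~Kovalev. Understanding gradient orthogonalization for deep learning via non-Euclidean trust-region optimization. arXiv:2503.12645, 2025.

\bibitem[Kovalev and Borodich(2025)]{kovalev2025noneuclidean}
D.~Kovalev and E.~Borodich. Non-Euclidean SGD for structured optimization: Unified analysis and improved rates. arXiv:2511.11466, 2025.

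\bibitem[Lan(2012)]{lan2012optimal}
G.~Lan. An optimal method for stochastic composite optimization. \emph{Mathematical Programming}, 133:365--397, 2012.

\bibitem[Lan and Zhou(2016)]{lan2016conditional}
G.~Lan and Y.~Zhou. Conditional gradient sliding for convex optimization. \emph{SIAM Journal on Optimization}, 26(2):1379--1409, 2016.

\bibitem[Li et~al.(2021)]{li2021page}
Z.~Li, H.~Bao, X.~Zhang, and P.~Richt\'arik. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. In \emph{ICML}, 2021.

\bibitem[Mokhtari et~al.(2020)]{mokhtari2020stochastic}
A.~Mokhtari, H.~Hassani, and A.~Karbasi. Stochastic conditional gradient methods: From convex minimization to submodular maximization. \emph{Journal of Machine Learning Research}, 21(105):1--49, 2020.

\bibitem[Nemirovski and Yudin(1983)]{nemirovski1983problem}
A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

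\bibitem[Pethick et~al.(2025)]{pethick2025training}
T.~Pethick, W.~Xie, K.~Antonakopoulos, Z.~Zhu, A.~Silveti-Falls, and V.~Cevher. Training deep learning models with norm-constrained LMOs. arXiv:2502.07529, 2025.

\bibitem[Qian et~al.(2025)]{qian2025muon}
X.~Qian, H.~Rammal, D.~Kovalev, and P.~Richt\'arik. Muon is provably faster with momentum variance reduction. arXiv:2512.16598, 2025.

\bibitem[Rakhlin et~al.(2012)]{rakhlin2012relax}
A.~Rakhlin, O.~Shamir, and K.~Sridharan. Relax and randomize: From value to algorithms. In \emph{NeurIPS}, 2012.

\bibitem[Riabinin et~al.(2025)]{riabinin2025gluon}
A.~Riabinin, E.~Shulgin, K.~Gruntkowska, and P.~Richt\'arik. Gluon: Making Muon \& Scion great again! arXiv:2505.13416, 2025.

\bibitem[Xie et~al.(2025)]{xie2025tale}
S.~Xie, T.~Wang, B.~Wu, and Z.~Li. A tale of two geometries: Adaptive optimizers and non-Euclidean descent. arXiv:2511.20584, 2025.

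\bibitem[Yurtsever et~al.(2019)]{yurtsever2019conditional}
A.~Yurtsever, S.~Sra, and V.~Cevher. Conditional gradient methods via stochastic path-integrated differential estimator. In \emph{ICML}, 2019.

\bibitem[Zhang and Lin(2026)]{zhang2026tight}
J.~Zhang and T.~Lin. Tight complexity of Muon under heavy-tailed noise. arXiv:2605.18528, 2026.

\bibitem[Zhang et~al.(2020)]{zhang2020one}
M.~Zhang, Z.~Shen, A.~Mokhtari, H.~Hassani, and A.~Karbasi. One sample stochastic Frank--Wolfe. In \emph{AISTATS}, 2020.

\bibitem[Zhou et~al.(2018)]{zhou2018stochastic}
D.~Zhou, P.~Xu, and Q.~Gu. Stochastic nested variance reduction for nonconvex optimization. In \emph{NeurIPS}, 2018.

\end{thebibliography}

\clearpage
\appendix
\begin{center}\Large\bf Supplementary Materials\end{center}

\section{PROOFS FOR MUON-RR}

Write $e_k:=f(X^k)-f^*$. In all our methods $X^k\in\cB$ and $\|X^{k+1}-X^k\|\le2\beta D$. Since $\nabla f(X^*)=0$, we also have $e_0\le LD^2/2$.

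\subsection{Two Lemmas}

The first lemma is the standard Frank--Wolfe estimate.

\begin{lemma}\label{lm:fw}
Let Assumption~\ref{as:f} hold, let $X^k,Z\in\cB$, and let $X^{k+1}=(1-\beta)X^k+\beta Z$. Then
\[
e_{k+1}\le(1-\beta)e_k+\beta\langle\nabla f(X^k),Z-X^*\rangle+2\beta^2LD^2 .
\]
\end{lemma}

\begin{proof}
Smoothness gives $e_{k+1}\le e_k+\beta\langle\nabla f(X^k),Z-X^k\rangle+\frac L2(2\beta D)^2$. Star-convexity gives $\langle\nabla f(X^k),X^*-X^k\rangle\le-e_k$.
\end{proof}

For fixed $M$ and $X$, define
\[
\Psi(M,X):=D\,\E\|M+\alpha\bar\Delta_b(X)\|_\star+\langle M,X^*\rangle .
\]
This function is convex in $M$. By Jensen's inequality, $\Psi(M,X)\ge D\|M\|_\star+\langle M,X^*\rangle\ge0$. Assumptions~\ref{as:sigma} and~\ref{as:delta} give
\begin{equation}\label{eq:psi}
\Psi(0,X)\le\frac{\alpha\sigma D}{\sqrt b},\qquad|\Psi(M,X)-\Psi(M,Y)|\le\frac{\alpha\delta D}{\sqrt b}\|X-Y\| .
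\end{equation}

\begin{lemma}\label{lm:psi}
Fix $M$ and $X$. Let $g$ and $G$ be averages of $b$ and $B$ fresh stochastic gradients at $X$, and let $Z=\LMO(M+\alpha g)$. Then
\begin{align}
\alpha\,\E\langle\nabla f(X),Z-X^*\rangle&\le\Psi(M,X)-\Psi(M+\alpha\nabla f(X),X),\label{eq:key}\\
\E\,\Psi(M+\alpha G,X)&\le\Psi(M+\alpha\nabla f(X),X)+\alpha\sigma D\tau,\label{eq:refresh}
\end{align}
where $\tau=1/\sqrt B$. For Gaussian noise, one can take $\tau=\sqrt b/(2B)$.
\end{lemma}

\begin{proof}
Write $g=\nabla f(X)+\bar\Delta_b$. Since $\langle M+\alpha g,Z\rangle=-D\|M+\alpha g\|_\star$ and $\|Z\|\le D$,
\[
\alpha\langle\nabla f(X),Z\rangle=-D\|M+\alpha g\|_\star-\langle M+\alpha\bar\Delta_b,Z\rangle
\le D\|M+\alpha\bar\Delta_b\|_\star-D\|M+\alpha\nabla f(X)+\alpha\bar\Delta_b\|_\star .
\]
Taking expectations and subtracting $\alpha\langle\nabla f(X),X^*\rangle$ gives \eqref{eq:key}.

Next, write $G=\nabla f(X)+\bar\Delta_B'$. This noise is independent of the noise $\bar\Delta_b$ in the definition of $\Psi$. It has mean zero, so it does not affect the expectation of the linear part of $\Psi$. The triangle inequality and Assumption~\ref{as:sigma} now give \eqref{eq:refresh} with $\tau=1/\sqrt B$.

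For Gaussian noise, $\bar\Delta_b+\bar\Delta'_B$ has the law of $\sqrt{1/b+1/B}\,\Delta_\xi(X)$, and $\bar\Delta_b$ has the law of $\sqrt{1/b}\,\Delta_\xi(X)$. We apply the triangle inequality with the same $\xi$ in both, and use $\sqrt{1/b+1/B}-\sqrt{1/b}\le\sqrt b/(2B)$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:rr}}

The number of gradients is immediate. Let $X^{-1}:=X^0$ and $V^k:=e_k+\Psi(M^k,X^{k-1})$. Let $\E_k$ denote the expectation given the first $k$ iterations, and put $\bar M:=(1-\beta)M^k$. Lemma~\ref{lm:fw} and \eqref{eq:key} give
\[
\E_k[e_{k+1}]\le(1-\beta)e_k+\frac\beta\alpha\Big(\Psi(\bar M,X^k)-\Psi(\bar M+\alpha\nabla f(X^k),X^k)\Big)+2\beta^2LD^2 .
\]
A refresh occurs with probability $\beta/\alpha$, so \eqref{eq:refresh} gives
\[
\E_k[\Psi(M^{k+1},X^k)]\le\Big(1-\frac\beta\alpha\Big)\Psi(\bar M,X^k)+\frac\beta\alpha\Psi(\bar M+\alpha\nabla f(X^k),X^k)+\beta\sigma D\tau .
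\]
When we add these inequalities, the terms containing $\nabla f(X^k)$ cancel:
\[
\E_k[V^{k+1}]\le(1-\beta)e_k+\Psi(\bar M,X^k)+2\beta^2LD^2+\beta\sigma D\tau .
\]
By \eqref{eq:psi} and convexity in $M$,
\[
\Psi(\bar M,X^k)\le\Psi(\bar M,X^{k-1})+\frac{2\alpha\beta\delta D^2}{\sqrt b}\le(1-\beta)\Psi(M^k,X^{k-1})+\beta\,\frac{\alpha D(\sigma+2\delta D)}{\sqrt b}.
\]
Hence $\E[V^{k+1}]\le(1-\beta)\E[V^k]+\beta Q$, where $Q:=2\beta LD^2+\alpha D(\sigma+2\delta D)/\sqrt b+\sigma D\tau$. Since $V^0\le e_0+Q$ and $\Psi\ge0$, we obtain $\E[e_K]\le\E[V^K]\le(1-\beta)^Ke_0+Q$. \qed

\subsection{Proof of Corollary~\ref{co:rr}}

In both cases $\beta\le\alpha\le1$; in the first case this follows from $1\le P\le T$. Since $D(\sigma+2\delta D)=P\sqrt S\epsilon$, each of the four terms in Theorem~\ref{th:rr} is at most $\epsilon/4$. The expected number of gradients is $\cO((b/\beta+B/\alpha)\ln(2T))$. In the first case, $b/\beta=\cO(T+S(TP^2)^{1/3})$ and $B/\alpha=\cO(S(TP^2)^{1/3})$. In the second case, $b/\beta=\cO(T+P\sqrt S)$ and $B/\alpha=\cO(PS)$. \qed

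\section{PROOFS FOR TWO GRADIENTS PER SAMPLE}

\subsection{Proof of Theorem~\ref{th:two}}

Let $E^k:=M^k-\nabla f(X^k)$. Since $\langle M^k,\LMO(M^k)-X^*\rangle\le0$, Lemma~\ref{lm:fw} applied to \eqref{eq:step} gives
\begin{equation}\label{eq:unroll}
\E[e_K]\le(1-\beta)^Ke_0+2\beta LD^2+2\beta D\sum_{k=0}^{K-1}(1-\beta)^{K-1-k}\,\E\|E^k\|_\star .
\end{equation}

{\bf Case 1: Muon-MVR.} For additive noise, \eqref{eq:mvr} becomes $E^{k+1}=(1-\beta)E^k+\beta\Delta_{\xi^{k+1}}$. Fix $k$. Put $a_l:=\beta(1-\beta)^{l-1}$ for $1\le l\le k$, and $a_{k+1}:=0$. Let $\Sigma_l$ be the sum of the $l$ most recent noise vectors. Then
\[
E^k=(1-\beta)^k\Delta_{\xi^0}+\sum_{l=1}^k(a_l-a_{l+1})\Sigma_l .
\]
We have $\E\|\Sigma_l\|_\star\le\sigma\sqrt l$. Moreover, $\sum_l(a_l-a_{l+1})\le\beta$ and $\sum_l(a_l-a_{l+1})l=\sum_la_l\le1$. The Cauchy--Schwarz inequality gives $\E\|E^k\|_\star\le(1-\beta)^k\sigma+\sqrt\beta\sigma$. Substituting this in \eqref{eq:unroll} proves the claim.

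{\bf Case 2: the nested estimator.} Unrolling \eqref{eq:nested} writes $E^k$ as the error of one batch of size $B$, plus at most one error of a difference for each $i<J$. Each batch is drawn after its evaluation points are fixed. At level $i$, these points are at distance at most $2^{i+1}\beta D$. Hence
\[
\E\|E^k\|_\star\le\frac\sigma{\sqrt B}+\sum_{i<J}\frac{2^{i+1}\beta\delta D}{\sqrt{B_i}}
\le\frac1{\sqrt B}\Big(\sigma+2^{J+1}\beta\delta D\sum_{l\ge1}(\sqrt3/2)^l\Big)\le\frac{\sigma+13\cdot2^J\beta\delta D}{\sqrt B},
\]
and \eqref{eq:unroll} gives the bound. One period uses $B+2\sum_{i<J}2^{J-i-1}B_i\le3B+2^{J+1}$ gradients. \qed

\subsection{Proof of Corollary~\ref{co:two}}

For Muon-MVR, the choice $\beta=2\ln K/K$ gives the error $\cO(LD^2\ln K/K+\sigma D\sqrt{\ln K/K})$.

For the nested estimator, take $\beta=1/(8T)$, $K=\lceil8T\ln(2T)\rceil$ and $B=\lceil900S\rceil$, and let $2^J$ be the largest power of two not exceeding $8T/P$. Then $2^J\beta\delta D\le\sigma/2$, so the three error terms are at most $\epsilon/4$, $\epsilon/4$ and $\epsilon/2$. The number of gradients is $\cO((T+SP)\ln(2T))$.

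The lower bound is the classical testing argument. On $\R$, take $f_\pm(x)=\frac a2(x\mp D)^2$ with $a=16\epsilon/D^2\le L$, and additive $\mathcal N(0,\sigma^2)$ noise. However often it is evaluated, a sample reveals only one draw from $\mathcal N(\mp aD,\sigma^2)$. An output of the wrong sign has error at least $8\epsilon$. So an $\epsilon$-accurate algorithm with expected cost $N$, stopped after $8N$ samples, identifies the sign with error probability at most $1/4$. Pinsker's inequality then gives $8N\cdot2a^2D^2/\sigma^2\ge1/2$, that is, $N=\Omega(S)$. \qed

\section{PROOFS FOR THE LOWER BOUND}

\subsection{The Hard Instance}

We work with $D=1$ and rescale at the end. We write $|\cdot|$ both for the standard Euclidean norm and for cardinality, $[n]$ for $\{1,\dots,n\}$, and $x(v)$ for the coordinates of $x\in\R^d$.

{\bf Parameters.} Fix $\Lambda\ge1$ and integers $R\ge3$ and $m\ge R^2$. Set
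\[
N:=Rm,\quad k_0:=\lceil m/R^2\rceil,\quad\gamma:=\frac1{4R},\quad h:=2\lceil R^2\ln(8\Lambda/\gamma)\rceil,\quad n:=100hN^3 .
\]
Let $I$ be the set of pairs $(j,H)$ with $j\in[R]$, $H\subseteq[n]$ and $|H|\le h$. We call $j$ the \emph{stage} of the pair. Set
\[
\mu:=\frac\gamma{2\ln(N|I|)},\quad\ell:=4+\frac1\mu,\quad\zeta:=\frac1{100N^2|I|},\quad r_j:=5\sqrt{k_0}\,(R+1-j)\quad(0\le j\le R).
\]

{\bf Labels.} A \emph{label} is a triple $\kappa=(\lambda,F,q)$ consisting of a \emph{level} $\lambda\in\{0,\dots,R\}$, a set $F\subseteq[n]$, and a vector $q\in\R^n$. We require that the entries of $q$ lie in $\frac1m\mathbb Z\cap[-2,2]$, that its support is contained in $F$, and that its support has at most $2m$ elements. Let $\cL$ be the finite set of labels, and set
\[
\theta:=\frac\zeta{300\,\Lambda\ell N^2r_0^n|\cL|},\qquad d:=\lceil5|\cL|\theta^{-R}\rceil .
\]
Independently for each $v\in[d]$, draw a label $\kappa_v=(\lambda_v,F_v,q_v)$ with probability proportional to $\theta^{\lambda_v}$. Then draw $p_v$ uniformly from the Euclidean ball of radius $r_{\lambda_v}$ in $\R^n$. These draws determine the instance.

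{\bf Objective.} For $(j,H)\in I$, define $u_{j,H}\in\R^d$ by
\[
u_{j,H}(v):=-\mathbf 1[\lambda_v\ge j\text{ and }F_v\cap H=\emptyset].
\]
Let $\phi$ be the convex function with $\phi'(z)=\min\{1,\max\{0,4z+3\}\}$ that vanishes for $z\le-3/4$. Thus $\phi\ge0$, and $\phi(z)=z+5/8$ for $z\ge-1/2$. Define
\[
\Gamma(z):=\phi\Big(\mu\ln\sum_{(j,H)\in I}\exp\frac{z_{j,H}-j\gamma}\mu\Big),\qquad f(x):=\Gamma\big((\langle u_i,x\rangle)_{i\in I}\big).
\]
Then $\nabla f(x)=\sum_{i\in I}w_i(x)u_i$, where the \emph{weight vector} $w(x)$ is $\nabla\Gamma$ evaluated at $(\langle u_i,x\rangle)_i$. It is a softmax vector multiplied by a number in $[0,1]$. From $\ell_\infty$ to $\ell_1$, the softmax is $1/\mu$-Lipschitz. The argument of $\phi$ is $1$-Lipschitz in $\ell_\infty$, and $\phi'$ is $4$-Lipschitz. Hence
\begin{equation}\label{eq:gamma}
\|\nabla\Gamma(z)-\nabla\Gamma(z')\|_1\le\ell\,\|z-z'\|_\infty .
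\end{equation}

{\bf Noise.} A sample is $\xi=(\omega,\varsigma,\eta)$, with independent components. Here $\omega$ is uniform on $[n]$, $\varsigma$ is a uniform sign, and $\eta\in\R^I$ has density proportional to $\exp(-\|\eta\|_1/\zeta)$. Set $f_\xi(x):=f(x)+\langle\Delta_\xi,x\rangle$, where $\Delta_\xi\in\R^d$ has coordinates
\[
\Delta_\xi(v):=\varsigma\,(p_v+q_v)_\omega+\sum_{i\in I}\eta_iu_i(v).
\]
The second term is tiny. It prevents the algorithm from reading the weights to infinite precision.

\begin{lemma}\label{lm:valid}
For every draw of the instance, $f$ and all $f_\xi$ are convex and $\ell$-smooth in the $\ell_1$ norm. The noise is additive and has mean zero, and it satisfies \eqref{eq:euclid} with $\rho\sigma_2\le20\sqrt m$ and $\delta_2=0$. If $\kappa_v=(R,\emptyset,0)$, then the $v$-th unit vector is a global minimizer of $f$, with value $0$.
\end{lemma}

\begin{proof}
The function $\Gamma$ is convex because $\phi$ is convex and nondecreasing. Smoothness follows from \eqref{eq:gamma} and $\|u_i\|_\infty\le1$. The noise is symmetric and does not depend on $x$.

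Since $k_0\le2m/R^2$ and $R\ge3$, we have $|p_v+q_v|\le r_0+2\sqrt{2m}\le13\sqrt m$. Put $a:=\zeta\sqrt{2|I|}$, and let $A$ be the matrix whose $v$-th row is $(p_v+q_v,\ a\,(u_i(v))_{i\in I})$. Then $\Delta_\xi=Az$, where $z=(\varsigma\mathbf e_\omega,\eta/a)$ and $\E|z|^2=2$. Define $\|g\|_2^2:=g^\top(AA^\top+\mathrm{Id})^{-1}g$. Then $\|Az\|_2\le|z|$, so we can take $\sigma_2^2=2$. The diagonal entries of $AA^\top+\mathrm{Id}$ are at most $169m+2\le171m$. By the Cauchy--Schwarz inequality, $\|g\|_\infty\le\sqrt{171m}\,\|g\|_2$. Thus $\rho\sigma_2\le20\sqrt m$.

Finally, let $\kappa_v=(R,\emptyset,0)$. At the $v$-th unit vector, every $\langle u_i,x\rangle$ equals $-1$. The argument of $\phi$ is therefore at most $-1+\mu\ln|I|\le-3/4$.
\end{proof}

\subsection{Three Technical Lemmas}

Consider an algorithm that produces points $x_1,\dots,x_N$ with $\|x_t\|_1\le\Lambda$. For $s<N$ it receives $y_s:=\nabla f_{\xi_s}(x_s)$, where $\xi_s=(\omega_s,\varsigma_s,\eta_s)$. Put $\tilde w_s:=w(x_s)+\eta_s$. For a label $\kappa=(\lambda,F,q)$, put
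\[
\pi_s(\kappa):=-\sum_{(j,H)\in I:\ j\le\lambda,\ F\cap H=\emptyset}\tilde w_{s,j,H}.
\]
Then
\begin{equation}\label{eq:obs}
y_s(v)=\pi_s(\kappa_v)+\varsigma_s(p_v+q_v)_{\omega_s}.
\end{equation}
Let $\cF_t$ be the $\sigma$-field generated by the random seed of the algorithm and $(y_s,\tilde w_s,\omega_s,\varsigma_s)_{s<t}$. The point $x_t$ is $\cF_t$-measurable.

We divide time into $R$ windows of length $m$, so that time $t$ lies in window $j(t):=\lceil t/m\rceil$. Define
\[
\Omega_t^{\rm new}:=\{\omega_s:s<t,\ j(s)=j(t)\},\qquad\Omega_t^{\rm old}:=\{\omega_s:j(s)<j(t)\}.
\]
A label $(\lambda,F,q)$ is \emph{concealed} at time $t$ if either $\lambda>j(t)$, or
\[
\lambda=j(t),\qquad|F\cap\Omega_t^{\rm new}|\le k_0,\qquad|F\cap\Omega_t^{\rm old}|\le m .
\]
Let $\cC_t$ be the set of concealed labels. It is $\cF_t$-measurable, and $\cC_t\subseteq\cC_s$ for $s\le t$.

We call the history \emph{regular} at time $t$ if $\omega_1,\dots,\omega_{t-1}$ are distinct and, for all $s<t$,
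\begin{equation}\label{eq:regular}
\|\tilde w_s\|_1\le2,\qquad\sum_{(j,H):\,j>j(s)}|\tilde w_{s,j,H}|\le\frac2N,\qquad\sum_{(j,H):\,H\cap\{\omega_{s+1},\dots,\omega_{t-1}\}\ne\emptyset}|\tilde w_{s,j,H}|\le\frac2N .
\end{equation}
This event is also $\cF_t$-measurable. Finally, define the \emph{residual}
\[
z_v(\kappa):=\big(\varsigma_s(y_s(v)-\pi_s(\kappa))-q_{\omega_s}\big)_{s<t}\in\R^{t-1}.
\]
By \eqref{eq:obs}, if $\kappa_v=\kappa$, then the residual lists the entries of $p_v$ at $\omega_1,\dots,\omega_{t-1}$.

The first lemma says that every concealed label has a look-alike one level below.

\begin{lemma}\label{lm:mimic}
Let the history be regular at time $t$, and let $\kappa=(\lambda,F,q)\in\cC_t$. Then there is an $\cF_t$-measurable label $\kappa'$ of level $\lambda-1$ such that, for every $v$,
\[
|z_v(\kappa')-z_v(\kappa)|\le2\sqrt{k_0}+2\le r_{\lambda-1}-r_\lambda-1 .
\]
\end{lemma}

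\begin{proof}
The second inequality holds because $k_0\ge1$. For $\kappa'=(\lambda-1,F',q')$, put $c_s:=\varsigma_s(\pi_s(\kappa)-\pi_s(\kappa'))$. This number does not depend on $q'$. The $s$-th entry of $z_v(\kappa')-z_v(\kappa)$ is
\begin{equation}\label{eq:diff}
c_s+q_{\omega_s}-q'_{\omega_s}.
\end{equation}

{\bf Case 1:} $\lambda>j(t)$. Take $F'=F$ and $q'=q$. Then $c_s$ involves only weights of stage $\lambda>j(s)$, so $|c_s|\le2/N$. The difference has norm at most $2/\sqrt N\le1$.

{\bf Case 2:} $\lambda=j(t)$. Take $F'=F\cup\Omega_t^{\rm new}$. Up to sign, $c_s$ is a sum of weights $\tilde w_{s,j,H}$ over some of the pairs with $j=j(t)$ or $H\cap\Omega_t^{\rm new}\ne\emptyset$. By \eqref{eq:regular}, we have $|c_s|\le4/N$ if $j(s)<j(t)$, and $|c_s|\le2$ for every $s$.

Define $q'$ as follows. On $\Omega_t^{\rm old}$ it equals $q$. At $\omega_s\in\Omega_t^{\rm new}$ it equals $c_s$ rounded to a nearest multiple of $1/m$. Elsewhere it is zero. This is well defined because the $\omega_s$ are distinct. The support of $q'$ lies in $(F\cap\Omega_t^{\rm old})\cup\Omega_t^{\rm new}$, which is a subset of $F'$ with at most $2m$ elements. So $\kappa'$ is a label.

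On the earlier windows, \eqref{eq:diff} equals $c_s$. This part has norm at most $4/\sqrt N\le1$, since $N\ge27$. On the current window, \eqref{eq:diff} equals $q_{\omega_s}$ plus a rounding error. The rounding errors have norm at most $1$. The entries $q_{\omega_s}$ have norm at most $2\sqrt{k_0}$, because $q$ is supported in $F$ and $|F\cap\Omega_t^{\rm new}|\le k_0$.
\end{proof}

Call a coordinate $v$ \emph{light} at time $t$ if $\sum_{s<t}|x_s(v)|\le\zeta/\ell$. The second lemma says that the algorithm cannot recognize a light coordinate with a concealed label.

\begin{lemma}\label{lm:posterior}
Almost surely on the event that the history is regular and $v$ is light at time $t$,
\[
\Prob(\kappa_v\in\cC_t\mid\cF_t)\le3r_0^n|\cL|\,\theta .
\]
\end{lemma}

\begin{proof}
Any $t-1$ distinct entries of a uniform point of the ball of radius $r_\lambda$ in $\R^n$ have the joint density
\[
\varphi_\lambda(z)=c_{n,t}\,r_\lambda^{-n}\big(r_\lambda^2-|z|^2\big)_+^{(n-t+1)/2},
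\]
where $c_{n,t}$ does not depend on $\lambda$. Since $1\le r_\lambda\le r_0$,
\begin{equation}\label{eq:density}
\varphi_\lambda(z)\le c_{n,t}\ \text{ for all }z,\qquad\varphi_\lambda(z)\ge c_{n,t}\,r_0^{-n}\ \text{ for }|z|\le r_\lambda-1 .
\end{equation}

Fix all the labels, the seed, and $(\omega_s,\varsigma_s)_{s<t}$ with distinct $\omega_s$. Consider the map from $\eta_1,((p_{v'})_{\omega_1})_{v'},\eta_2,\dots$ to $\tilde w_1,y_1,\tilde w_2,\dots$. Each output block is the corresponding input block, up to sign, plus a measurable function of the earlier blocks. The map is therefore a bijection that preserves Lebesgue measure. By Bayes' rule, the conditional probability of the labels $(\kappa_{v'})_{v'\in[d]}$ given $\cF_t$ is proportional to
\begin{equation}\label{eq:bayes}
\prod_{v'\in[d]}\theta^{\lambda_{v'}}\varphi_{\lambda_{v'}}\big(z_{v'}(\kappa_{v'})\big)\ \cdot\ \prod_{s<t}\exp\big(-\|\tilde w_s-w(x_s)\|_1/\zeta\big),
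\end{equation}
where $w(\cdot)$ is computed from these labels.

Fix $\kappa=(\lambda,F,q)\in\cC_t$. Take any assignment of labels with $\kappa_v=\kappa$ for which \eqref{eq:bayes} is positive, so that $|z_v(\kappa)|\le r_\lambda$. Replace $\kappa_v$ by the label $\kappa'$ of Lemma~\ref{lm:mimic}. This has three effects on \eqref{eq:bayes}.
\begin{itemize}
\item The power of $\theta$ is multiplied by $1/\theta$.
\item We have $|z_v(\kappa')|\le r_{\lambda-1}-1$. By \eqref{eq:density}, the density factor is multiplied by at least $r_0^{-n}$.
\item Each $\langle u_i,x_s\rangle$ changes by at most $|x_s(v)|$. By \eqref{eq:gamma}, $w(x_s)$ changes by at most $\ell|x_s(v)|$ in $\ell_1$. Since $v$ is light, the last product is multiplied by at least $\exp(-1)\ge1/3$.
\end{itemize}
Summing over the other labels gives $\Prob(\kappa_v=\kappa\mid\cF_t)\le3r_0^n\theta\,\Prob(\kappa_v=\kappa'\mid\cF_t)\le3r_0^n\theta$. It remains to sum over $\kappa\in\cC_t$.
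\end{proof}

The third lemma says that the other coordinates do not help the algorithm advance.

\begin{lemma}\label{lm:hit}
Suppose that $\sum_{v:\,\kappa_v\in\cC_t}|x_t(v)|\le\gamma/8$. Then
\[
f(x_t)\ge\frac14,\qquad\sum_{(j,H):\,j>j(t)}w_{j,H}(x_t)\le\frac1N .
\]
\end{lemma}

\begin{proof}
Form a random set $H$ from $h/2$ independent uniform draws from $\Omega_t^{\rm new}$ and $h/2$ from $\Omega_t^{\rm old}$, skipping a set if it is empty. Let $v$ be a coordinate of level $j(t)$ whose label is not concealed. Since $|\Omega_t^{\rm new}|\le m$ and $|\Omega_t^{\rm old}|\le Rm$, the set $F_v$ contains at least a $1/R^2$ fraction of one of these two sets. Hence
\[
\Prob(F_v\cap H=\emptyset)\le\exp\big(-h/(2R^2)\big)\le\frac\gamma{8\Lambda}.
\]
Since $\|x_t\|_1\le\Lambda$, there is a realization $H_0$ for which the sum of $|x_t(v)|$ over such coordinates with $F_v\cap H_0=\emptyset$ is at most $\gamma/8$. Every other coordinate in the support of $u_{j(t),H_0}$ has a concealed label. So does every coordinate in the support of $u_{j,H}$ for $j>j(t)$. Therefore
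\[
\langle u_{j(t),H_0},x_t\rangle\ge-\frac\gamma4,\qquad\langle u_{j,H},x_t\rangle\le\frac\gamma8\quad\text{for all }(j,H)\in I\text{ with }j>j(t).
\]
The argument of $\phi$ is at least $-R\gamma-\gamma/4\ge-3/8$, which gives $f(x_t)\ge1/4$. After the offsets $j\gamma$ are subtracted, every term of stage $j>j(t)$ lies at least $\gamma/2$ below the term $(j(t),H_0)$. The total weight of these terms is at most $|I|\exp(-\gamma/(2\mu))=1/N$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}}

{\bf Three likely events.} Probabilities here are over the instance, the samples and the seed.

Let $\cE_1$ be the event that $\omega_1,\dots,\omega_{N-1}$ are distinct and, for all $s<N$,
\[
\|\eta_s\|_1\le\frac1N,\qquad\sum_{(j,H):\,H\cap\{\omega_{s+1},\dots,\omega_{N-1}\}\ne\emptyset}w_{j,H}(x_s)\le\frac1N .
\]
We have $\E\|\eta_s\|_1=1/(100N^2)$. The later samples are independent of $w(x_s)$, so the displayed sum has expectation at most $hN/n$. By Markov's inequality and a union bound, $\cE_1$ fails with probability at most $N^2/n+1/100+hN^3/n\le0.03$.

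Let $Y_t$ be zero if the history is not regular at time $t$. Otherwise, let $Y_t$ be the sum of $|x_t(v)|$ over the coordinates $v$ that are light at time $t$ and have $\kappa_v\in\cC_t$. Lemma~\ref{lm:posterior} gives
\[
\E[Y_t]\le3\Lambda r_0^n|\cL|\theta=\frac\zeta{100\,\ell N^2}.
\]
Let $\cE_2$ be the event that $Y_t\le\zeta/(\ell N)$ for all $t\le N$. It fails with probability at most $0.01$.

Let $\cE_3$ be the event that some coordinate has the label $(R,\emptyset,0)$. Each coordinate has this label with probability at least $\theta^R/|\cL|$. So $\cE_3$ fails with probability at most $\exp(-5)\le0.01$.

{\bf Induction.} We claim that on $\cE_1\cap\cE_2$, for every $t\le N$,
\begin{equation}\label{eq:induct}
\sum_{v:\,\kappa_v\in\cC_t}|x_t(v)|\le\frac\zeta{\ell N}.
\end{equation}
Suppose that this holds at all times $s<t$. Since $\zeta/(\ell N)\le\gamma/8$, Lemma~\ref{lm:hit} applies at these times. Together with $\cE_1$, it shows that the history is regular at time $t$. If $\kappa_v\in\cC_t$, then $\kappa_v\in\cC_s$ for all $s<t$, so $v$ is light by the induction hypothesis. The left-hand side of \eqref{eq:induct} therefore equals $Y_t$, and $\cE_2$ completes the induction.

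By Lemma~\ref{lm:hit}, we conclude that $f(x_N)\ge1/4$ on $\cE_1\cap\cE_2$.

{\bf Rescaling.} We give the algorithm the losses $X\mapsto8\epsilon f_\xi(X/D)$. By Lemma~\ref{lm:valid}, on $\cE_3$ they form an instance of the kind required in the theorem, including its last sentence, provided that
\begin{equation}\label{eq:scale}
\ell\le T/8,\qquad m\le S/160^2 .
\end{equation}
Take $m:=\lfloor S/160^2\rfloor$. For $3\le R\le\sqrt m$, we have $h=\cO(R^2\ln(\Lambda S))$, $\ln n=\cO(\ln(\Lambda S))$ and $|I|\le R(n+1)^h$. Hence
\[
\ell=4+8R\ln(N|I|)=\cO\big(R^3\ln^2(\Lambda S)\big).
\]
Take
\[
R:=\Big\lfloor c_1\min\big\{T^{1/3}\ln^{-2/3}(\Lambda S),\ \sqrt S\big\}\Big\rfloor
\]
with a small absolute constant $c_1$, and then take $C$ large. This gives \eqref{eq:scale} and $3\le R\le\sqrt m$. Since $|\cL|\le(R+1)2^n(4m+1)^n$, the number $\ln d$ is bounded by a polynomial in $S$ and $\ln\Lambda$.

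{\bf Conclusion.} Suppose that the algorithm uses at most $N/10$ gradients in expectation on each of these instances. By Markov's inequality, the probability that $\cE_3$ holds and the algorithm asks for $N$ or more gradients is at most $0.1$. We stop it after $N-1$ gradients. If it finishes earlier, we repeat its output as the remaining points $Dx_t$.

With probability at least $0.85$, the events $\cE_1,\cE_2,\cE_3$ all hold and the output is $Dx_N$. In that case its error is at least $8\epsilon/4=2\epsilon$. Averaging over the draws in $\cE_3$, we find an instance on which the expected error is at least $1.7\epsilon$, a contradiction. So on some instance the algorithm uses more than $N/10=Rm/10$ gradients in expectation, which is the claimed bound. \qed

\end{document}
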